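# The Optimal Input of Rank-One and Orthogonal MIMO-OWC Channels Under an Average-Power Constraint Has a Geometric Tail at Every SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the capacity-achieving input of Gaussian optical wireless communication (OWC) channels under a total average-power constraint, at an arbitrary fixed signal-to-noise ratio (SNR). Let $\lambda$ be the derivative of capacity with respect to power, and $\sigma^2$ the noise variance. For a rank-one channel with largest column norm $g$, we prove that the spacings of the optimal intensity levels decrease strictly and converge exponentially fast to $\Delta=2\lambda\sigma^2/g^2$. Their probabilities are asymptotically geometric with ratio $e^{-\lambda\Delta}$, and the best $K$-level input loses $\Theta(e^{-\lambda\Delta K})$ nats. If a peak constraint $A\to\infty$ is added to the scalar channel at fixed average power, the optimal input has $A/\Delta+O(1)$ mass points. We extend the structure theorem, and determine the finite-constellation exponent, for multiple-input multiple-output (MIMO) channels whose minimum-power signaling uses orthogonal columns. For an arbitrary nonnegative channel matrix, we prove a coarser exponential profile and a finite-constellation converse.

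**Index Terms.** Channel capacity, capacity-achieving input, optical intensity channel, average-power constraint, geometric distribution, MIMO.

## I. Introduction

An OWC link with intensity modulation and direct detection carries information in the emitted optical power. Its input is therefore nonnegative, and its power budget limits the first moment of the input. Under a second-moment constraint, the Gaussian input is optimal at every SNR and guides the design of constellations and shaping. This paper asks what plays that role in the optical channel.

For the single-input single-output (SISO) channel, capacity is understood at the two ends of the SNR range. The exponential input is asymptotically optimal at high SNR [1], [2], and the low-SNR asymptotics were found in [3]. At intermediate SNR, Farid and Hranilovic [4] obtained good rates from geometric distributions on equally spaced levels, with a numerically optimized spacing. For MIMO channels, the high-SNR results of [5], [6] were completed by Yang et al. [7]. They identified the cheapest input for each image vector by nonnegative basis pursuit (NN-BP), and proved that a compound exponential image distribution attains the high-SNR capacity.

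Less is known about the exact optimizer. Smith's method [8] gives finite support for scalar channels with a peak constraint [9]. For slowly growing costs without a peak constraint, related arguments give discrete but unbounded support [10]. Zero counting was introduced in [11] to bound the number of mass points. Recently, Li [12] and Fan et al. [13] proved that under a peak constraint $A$ alone, this number grows as $A^{4/3}$. To our knowledge, these methods have not determined the spacing or the probabilities of the infinitely many levels required by an average-power constraint.

We determine both asymptotically along the constellation, at each fixed SNR. The starting point is that a geometric measure on a two-sided lattice satisfies the optimality conditions *exactly* when its spacing is $2\lambda\sigma^2/g^2$. We compare the optimal input with this measure by a one-sided rule of signs that remains valid for infinite supports.

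The contributions are as follows.

- *Exponential Profile:* For every channel matrix, the optimal image distribution agrees with a compound exponential law of rate $\lambda$, up to constant factors on balls of a fixed radius; see Theorem 1.
- *Structure of the Optimal Input:* For rank-one channels, we prove strict monotonicity of the spacings, convergence to the geometric law, and continuity of every level in the power; see Theorem 2.
- *Finite Constellations and Peak Constraints:* We determine the loss of the best $K$-level input up to constant factors for rank-one channels. For the SISO channel with fixed average power and a large peak constraint, we determine the optimal number of levels up to a bounded error; see Theorems 3 and 4.
- *Higher Rank:* We obtain the structure and the finite-constellation exponent for orthogonal MIMO channels, and a converse for all channels; see Theorem 5.

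Sec. II gives the model and Sec. III develops the comparison method. Secs. IV and V treat rank one and higher rank, and Sec. VI concludes. The proofs are in the appendices.

*Notation:* Logarithms are natural. Differential entropy and relative entropy are $\mathsf h(\cdot)$ and $\mathsf D(\cdot\|\cdot)$. The Euclidean norm is $|\cdot|$, and $B(x,r)$ and $\bar B(x,r)$ are open and closed balls. The centered Gaussian density with covariance $\tau\mathbb I$ is $\phi_\tau$, and $\phi=\phi_1$. Zeros are counted with multiplicity. Constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the channel and on the average power.

## II. Channel Model

Consider the channel

$$\mathbf Y=\mathbb H\mathbf X+\mathbf Z,\qquad \mathbf Z\sim\mathcal N(\mathbf 0,\sigma^2\mathbb I),$$

where $\mathbb H=(\mathbf h_1,\dots,\mathbf h_{n_{\rm T}})$ is a fixed $n_{\rm R}\times n_{\rm T}$ matrix with nonnegative entries and rank $n\ge1$. The input satisfies

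$$\mathbf X\ge\mathbf 0,\qquad \mathsf E\{\|\mathbf X\|_1\}\le\mathcal E,\tag{1}$$

with $\mathcal E>0$. The capacity $\mathsf C=\mathsf C(\mathcal E)$ is the supremum of $\mathsf I(\mathbf X;\mathbf Y)$ under (1). We write $\mathsf C_K$ for the supremum over inputs that also take at most $K$ values.

Projecting $\mathbf Y$ onto the range of $\mathbb H$ loses no information, so we identify this range isometrically with $\mathbb R^n$. As in [7], we work with the image $\bar{\mathbf X}=\mathbb H\mathbf X$, which lies in the cone $\mathcal S$ spanned by the columns. The power needed to produce $x\in\mathcal S$ is the NN-BP value

$$c(x)=\min\{\|\mathbf u\|_1:\mathbf u\ge\mathbf 0,\ \mathbb H\mathbf u=x\}.$$

By linear programming duality, $c$ is a maximum of finitely many linear forms on $\mathcal S$. This formula extends it to a Lipschitz function on $\mathbb R^n$. Also $c(x)\ge|x|/\max_i|\mathbf h_i|$ on $\mathcal S$.

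In Sec. III and the appendices we set $\sigma=1$, which amounts to replacing $\mathbb H$ by $\mathbb H/\sigma$. Capacity is then the supremum of

$$\mathsf I(P)=\mathsf h(\phi*P)-\mathsf h(\phi)$$

over the *feasible* distributions $P$, namely those on $\mathcal S$ with $\int c\,dP\le\mathcal E$.

## III. Equilibria and a One-Sided Rule of Signs

### A. The Optimality Condition

The following form of the Kuhn–Tucker condition is standard. It is proved, together with Theorem 1, in Appendix A.

**Proposition 1.** *There is a unique optimal image distribution $P^\star$. The capacity is differentiable, and*

$$\lambda:=\mathsf C'(\mathcal E)>0.$$

*Put $M=\exp\{\mathsf h(\phi*P^\star)-\lambda\mathcal E\}$, $\mu=MP^\star$, and $F=\phi*\log(\phi*\mu)+\lambda c$. Then*

$$F\ge0\ \text{ on }\mathcal S,\qquad F=0\ \text{ on }\operatorname{supp}\mu.\tag{2}$$

*For every feasible $P$,*

$$\mathsf C-\mathsf I(P)=\mathsf D(\phi*P\,\|\,\phi*P^\star)+\int F\,dP+\lambda\Big(\mathcal E-\int c\,dP\Big).\tag{3}$$

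**Theorem 1 (Exponential Profile).** *For every $\mathbb H$ and $\mathcal E$ as in Sec. II, there are $R,\kappa>0$ such that*

$$\kappa^{-1}e^{-\lambda c(x)}\le P^\star(\bar B(x,R))\le\kappa e^{-\lambda c(x)},\qquad x\in\mathcal S.\tag{4}$$

*Every nonzero $x\in\operatorname{supp}P^\star$ satisfies $|x|^2>2\lambda c(x)$.*

Thus the compound exponential shape of [7] is correct on a coarse scale at every SNR, once its rate $n/\mathcal E$ is replaced by $\lambda$. In particular, every subcone of the NN-BP partition is used, however small the power.

### B. Examples of Equilibria

For the rest of this section let $n=1$. Then $\mathcal S=[0,\infty)$ and $\lambda c(x)=ax$ for some $a>0$. Call a positive measure $\nu$ on an interval $J$ an *equilibrium on $J$* if its *potential*

$$F_\nu(x)=(\phi*\log(\phi*\nu))(x)+ax$$

is nonnegative on $J$ and vanishes on $\operatorname{supp}\nu$. We write discrete measures as $\nu=\sum_kw_ke^{-ax_k}\delta_{x_k}$ and call the $w_k$ *weights*. Completing the square gives

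$$F_\nu=\frac{a^2}2+\phi*\log\sum_kw_k\,\phi(\cdot-x_k-a).\tag{5}$$

**Example 1 (The optimal input and its translates).** By (2), $\mu$ is an equilibrium on $[0,\infty)$ with potential $F$. Since $\log(\phi*\mu)(y)=O(1+y^2)$, the function $F$ is entire. Let $m(y)$ be the posterior mean of the image given the output $y$. Then

$$F'(x)=a-x+(\phi*m)(x).$$

Hence $F'\ge a$ at and to the left of the smallest support point. That point cannot be an interior minimum of $F$, so it is $0$. Consequently,

$$F(0)=0,\qquad F'(0)>0,\qquad F<0\ \text{ on }(-\infty,0).\tag{6}$$

The zeros of $F$ are isolated, and by (4) they are unbounded. List them as $0=x_0<x_1<\cdots$, and write

$$\mu=\sum_{k\ge0}w_ke^{-ax_k}\delta_{x_k},\qquad d_k=x_{k+1}-x_k.$$

At this stage some $w_k$ could be zero. By (5), moving every $x_k$ to $x_k-s$ while keeping its weight gives an equilibrium on $[-s,\infty)$ with potential $F(\cdot+s)$. For $s>0$ we call this a *left translate* of $\mu$. ◆

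**Example 2 (Lattices).** For $d>0$, let

$$\theta_d(y)=\sum_{j\in\mathbb Z}\phi(y-jd),\qquad \Psi_d=\phi*\log\theta_d.$$

The measure with a constant weight $w$ on $d\mathbb Z$ has geometric masses. By (5), its potential is

$$\frac{a^2}2+\log w+\Psi_d(x-a).\tag{7}$$

It can be an equilibrium only if the minima of (7) fall on the lattice. The next lemma shows that this happens for $d=2a$. ◆

**Lemma 1 (Lattice Equilibrium).** *The function $\Psi_d$ is even and $d$-periodic, with $\Psi_d'<0$ on $(0,d/2)$ and $\Psi_d''(d/2)>0$. Consequently, the measure $\mu_*$ on $2a\mathbb Z$ with constant weight*

$$w_*=\exp\{-a^2/2-\Psi_{2a}(a)\}$$

*is an equilibrium on $\mathbb R$. Its potential $F_*(x)=\Psi_{2a}(x-a)-\Psi_{2a}(a)$ vanishes exactly on $2a\mathbb Z$, and $F_*''(0)>0$.*

### C. Comparison of Equilibria

Let $\tilde\mu$ be either a left translate of $\mu$ or any weight-preserving translate of $\mu_*$. Denote its potential by $\tilde F$, and put

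$$\eta=\tilde\mu-\mu,\qquad G=\tilde F-F.$$

On $(-\infty,0)$ the measure $\eta$ is positive and nonzero. By (6), $G>0$ at its atoms there, so $G\not\equiv0$. On $[0,\infty)$ both potentials are nonnegative, and each vanishes at the atoms of its own measure. Therefore

$$\eta\{z\}\,G(z)\le0,\qquad z\ge0.\tag{8}$$

For $t\ge0$, let $N(t)$ be the number of zeros of $G$ in $[0,t]$. Let $V(t)$ be the number of sign changes among the atoms of $\eta$ in $(-\infty,t]$.

**Lemma 2 (One-Sided Rule of Signs).** *For every $t\ge0$,*

$$V(t)-1\le N(t)\le V(t).$$

The upper bound ignores all atoms to the right of $t$, although each of them affects $G$ everywhere. It yields the following local statement.

**Lemma 3 (Comparison).** *Suppose that every zero of $\tilde F$ in $[0,\infty)$ is an atom of $\tilde\mu$, and that $x_k$ is one of them. If $k\ge1$, suppose also that $\tilde\mu$ has an atom in $(x_{k-1},x_k)$. Then $\tilde\mu$ has an atom in $(x_k,x_{k+1})$, and $\tilde\mu\{x_k\}<\mu\{x_k\}$.*

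Lemmas 1–3 are proved in Appendix B.

**Remark 1.** The closest earlier arguments concern a peak constraint alone. Li [12, Lemma 2 and Proposition 4] orders the gaps and masses by comparing a finite input with its translates, and Fan et al. [13, Lemma 4.1] use reflections. Lemma 3 and the induction based on it have the same form as the argument in [12]. A half-line equilibrium with $a=0$ appears in [13], and the proof of (4) is a weighted vector version of the local mass estimate in [13, Lemma 3.1].

Those comparisons count all zeros and all sign changes. In our problem both counts are infinite, and Lemma 2 replaces them. The second new ingredient is $\mu_*$, which exists only for $a>0$ and fixes the limiting spacing. ◆

## IV. Main Results for Rank-One Channels

Let $\mathbb H$ have rank one, which includes all channels with $n_{\rm T}=1$ or $n_{\rm R}=1$. Let $\mathbf h$ be a column of largest norm $g=|\mathbf h|$. The optimal image is $U\mathbf h$, where $U$ is the transmitted power. Define

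$$\Delta=\frac{2\lambda\sigma^2}{g^2},\qquad \lambda=\mathsf C'(\mathcal E).\tag{9}$$

First, we describe the law of $U$. The proof is in Appendix C.

**Theorem 2 (Structure of the Optimal Input).** *For a rank-one channel and every $\mathcal E>0$, the variable $U$ takes infinitely many values $0=u_0<u_1<\cdots$, with probabilities $p_k>0$, and the following hold.*

1. *The spacings decrease strictly:*
$$u_1-u_0>u_2-u_1>u_3-u_2>\cdots>\Delta.$$
2. *The sequence $p_ke^{\lambda u_k}$ decreases strictly to a positive limit.*
3. *There are $\xi,b>0$ and $\rho\in(0,1)$ such that*
$$u_k=k\Delta+\xi+O(\rho^k),\qquad p_k=b\,e^{-\lambda\Delta k}\big(1+O(\rho^k)\big).$$
4. *For each $k$, both $u_k$ and $p_k$ are continuous functions of $\mathcal E\in(0,\infty)$.*

**Remark 2.** By part 1, no equally spaced input is optimal at any SNR. By part 3, the geometric family of [4] nevertheless gives the exact asymptotic form of the tail. By part 4, no level appears, splits or merges as the power varies. In contrast, the peak-limited channel has infinitely many such transitions [13]. ◆

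**Remark 3.** Take $g=\sigma=1$. It is known that $\mathsf C-\log\mathcal E$ converges as $\mathcal E\to\infty$ [2], and that $\mathsf C\sim\mathcal E\sqrt{\log(1/\mathcal E)/2}$ as $\mathcal E\to0$ [3]. Bounding the derivative of the concave function $\mathsf C$ by secants gives $\Delta\sim2/\mathcal E$ at high SNR and $\Delta\sim\sqrt{2\log(1/\mathcal E)}$ at low SNR. ◆

Second, we determine the cost of using finitely many levels, when their locations and probabilities are both optimized.

**Theorem 3 (Finite Constellations).** *For a rank-one channel and every fixed $\mathcal E>0$,*

$$\mathsf C-\mathsf C_K=\Theta\!\left(\exp\Big\{-\frac{2\lambda^2\sigma^2}{g^2}K\Big\}\right).$$

Wu and Verdú [14] studied the corresponding question under a second-moment constraint and proved exponential convergence. For the optical channel, Theorem 3 identifies the exponent and the order of the prefactor.

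Third, we add a peak constraint.

**Theorem 4 (Peak and Average Power).** *Consider the SISO channel with gain $g$, fixed average power $\mathcal E>0$, and the additional constraint $X\le A$. Let $\mathsf C(A,\mathcal E)$ be its capacity and $K_A$ the number of mass points of its optimal input. As $A\to\infty$,*

$$K_A=\frac A\Delta+O(1),\qquad \mathsf C(\mathcal E)-\mathsf C(A,\mathcal E)=\Theta(e^{-\lambda A}).$$

A fixed average-power constraint thus replaces the $A^{4/3}$ law of [12], [13] by a linear one. Theorems 3 and 4 are proved in Appendix D.

## V. Extensions to Higher Rank

Call a channel of rank $n$ *orthogonal* if it has $n$ nonzero, pairwise orthogonal columns $\mathbf h_{i_1},\dots,\mathbf h_{i_n}$ such that every column lies in the convex hull of these columns and the origin. The NN-BP partition can then be taken to consist of one subcone, with index set $\mathcal I=\{i_1,\dots,i_n\}$. We write $\mathbb H_{\mathcal I}$ for the matrix of these columns. Parallel channels with arbitrary gains and a shared power budget are orthogonal.

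**Theorem 5.** *Fix $\mathcal E>0$, and let $\mathbb H$ have rank $n$.*

1. *If the channel is orthogonal, the optimal image is $\sum_{l=1}^nU_l\mathbf h_{i_l}$ with independent $U_l$. Each $U_l$ satisfies parts 1–3 of Theorem 2, with $g=|\mathbf h_{i_l}|$ and the common slope $\lambda=\mathsf C'(\mathcal E)$.*
2. *If the channel is orthogonal, then as $K\to\infty$,*
$$-\log(\mathsf C-\mathsf C_K)=2\lambda^2\sigma^2\left(\frac{n!\,K}{\det(\mathbb H_{\mathcal I}^{\mathsf T}\mathbb H_{\mathcal I})}\right)^{1/n}+O(\log K).$$
3. *For any channel, there is $\kappa<\infty$ such that $\mathsf C-\mathsf C_K\ge\exp\{-\kappa K^{1/n}\}$ for all $K\ge1$.*

The proof is in Appendix D.

## VI. Conclusions

For rank-one and orthogonal OWC channels at any fixed SNR, the slope of capacity determines the limiting spacing of the optimal levels, the decay of their probabilities, and the exponent at which finite constellations approach capacity. We have not obtained a closed form for capacity, and our error constants are not uniform in the SNR. For non-orthogonal channels of rank at least two, we have proved only Theorem 1 and part 3 of Theorem 5. The rule of signs uses the order of the real line, so the fine structure for those channels requires a different argument.

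## Appendix A: Proofs of Proposition 1 and Theorem 1

*Existence and uniqueness.* Feasible distributions have uniformly bounded first moments and form a weakly compact set. Let $r$ be the density proportional to $e^{-\sqrt{|y|}}$. Then

$$\mathsf h(\phi*P)=-\mathsf D(\phi*P\|r)-\int(\phi*P)\log r.$$

The first term is weakly upper semicontinuous, and the second is continuous by uniform integrability. Hence a maximizer $P^\star$ exists. It is unique because entropy is strictly concave and Gaussian convolution is injective.

*The optimality condition.* The function $\mathsf C$ is concave, nondecreasing and unbounded. Any supergradient $\lambda$ at $\mathcal E$ is therefore positive. The distribution $P^\star$ has cost $\mathcal E$ and maximizes $\mathsf h(\phi*P)-\lambda\int c\,dP$.

Put $q=\phi*P^\star$. Since $P^\star$ gives positive mass to some ball,

$$-|y|^2/2-O(1+|y|)\le\log q(y)\le0.\tag{10}$$

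For $x\in\mathcal S$, let $q_\epsilon=(1-\epsilon)q+\epsilon\phi(\cdot-x)$. By (10), $\int\phi(\cdot-x)^2/q<\infty$, so $\mathsf D(q_\epsilon\|q)=O(\epsilon^2)$. Thus

$$\mathsf h(q_\epsilon)=(1-\epsilon)\mathsf h(q)-\epsilon(\phi*\log q)(x)+O(\epsilon^2).$$

Optimality gives $F(x)\ge0$. Since $F$ is continuous and $\int F\,dP^\star=0$, we obtain (2). Substituting the definition of $F$ into

$$\mathsf h(\phi*P)=-\int\phi*\log q\,dP-\mathsf D(\phi*P\|q)$$

gives (3).

*The profile.* For $x\in\operatorname{supp}\mu$,

$$(\phi*\mu)(y)\ge(2\pi)^{-n/2}e^{-(|y-x|+2)^2/2}\,\mu(B(x,2)).$$

Take logarithms, integrate against $\phi(y-x)$, and use $F(x)=0$. This gives $\mu(B(x,2))=O(e^{-\lambda c(x)})$. Every unit ball of positive mass lies in such a ball, and $c$ is Lipschitz. Hence

$$\mu(B(x,1))=O(e^{-\lambda c(x)})\quad\text{uniformly in }x\in\mathbb R^n,\tag{11}$$

which gives the upper bound in (4) for any fixed $R$.

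For $x\in\mathcal S$, Jensen's inequality and $F(x)\ge0$ give $(\phi_2*\mu)(x)\ge e^{-\lambda c(x)}$. By (11), for a sufficiently large $R$ independent of $x$, the mass outside $\bar B(x,R)$ contributes at most $\frac12e^{-\lambda c(x)}$ to the left side. This proves the lower bound in (4).

If $\lambda'$ is another supergradient, then (2) makes $(\lambda-\lambda')c$ constant on the support. The support is unbounded by (4), so $\lambda'=\lambda$. Hence $\mathsf C$ is differentiable.

Finally, let $x\ne0$ be a support point. Since $\mathbb H$ is nonnegative, $x\cdot z\ge0$ for all $z\in\mathcal S$, with strict inequality near $z=x$. Therefore

$$e^{|y|^2/2}q(y)=\int e^{y\cdot z}\phi(z)\,dP^\star(z)$$

increases strictly when $y$ is replaced by $y+x$. Averaging its logarithm over $y\sim\phi$ gives $F(x)-\lambda c(x)+|x|^2/2>F(0)\ge0$. As $F(x)=0$, the last claim follows. ∎

## Appendix B: Derivation of the Comparison Results

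### A. Proof of Lemma 1

Put $r=e^{-2\pi^2/d^2}$. Poisson summation and the Jacobi triple product give

$$\theta_d(y)=\frac1d\prod_{j\ge1}(1-r^{2j})\Big(1+2r^{2j-1}\cos\frac{2\pi y}d+r^{4j-2}\Big).$$

Thus $\theta_d$ is even and $d$-periodic, and $\theta_d'<0$ on $(0,d/2)$. Folding the convolution onto half a period gives

$$\Psi_d'(x)=\int_0^{d/2}\frac{\theta_d'(y)}{\theta_d(y)}\big[\theta_d(x-y)-\theta_d(x+y)\big]\,dy.$$

For $x,y\in(0,d/2)$, the point $x-y$ is closer to $d\mathbb Z$ than $x+y$ is. The bracket is therefore positive, and $\Psi_d'(x)<0$. Differentiating once more,

$$\Psi_d''(d/2)=2\int_0^{d/2}\frac{\theta_d'(y)}{\theta_d(y)}\,\theta_d'(d/2-y)\,dy>0.$$

The statements about $\mu_*$ follow from (7). ∎

### B. Proof of Lemma 2

We use three classical facts.

**(F1)** *Variation diminution* [15]. Suppose a nonzero signed measure has at most $j$ sign changes, and its variation on $[y,y+1]$ grows at most exponentially in $|y|$. Then its convolution with $\phi_\tau$ has at most $j$ real zeros.

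**(F2)** *Weak alternation.* If a real-analytic $v\not\equiv0$ satisfies $(-1)^iv(r_i)\ge0$ at $r_0<\dots<r_j$, then it has at least $j$ zeros in $[r_0,r_j]$.

Otherwise $v$ is, on this interval, a positive function times a nonzero polynomial of degree less than $j$. The $j$th divided difference of that polynomial is zero and is a sum of terms of one sign. The polynomial then vanishes at all the $r_i$, which is impossible.

**(F3)** *Sturm's theorem* (see [16]). Let $v_\tau(x)$ be an analytic solution of $\partial_\tau v=\frac12\partial_x^2v$. A zero of order $j$ splits into $j$ simple real zeros when $\tau$ is slightly decreased. On a compact interval at whose endpoints $v_\tau$ never vanishes, the number of zeros is nonincreasing in $\tau$.

Indeed, at such a zero $z$, the function $\epsilon^{-j/2}v_{\tau-\epsilon}(z+\sqrt\epsilon\,x)$ tends to a nonzero multiple of the $j$th Hermite polynomial. By Rolle's theorem, there are at most $j$ nearby zeros at all nearby times. Both assertions follow.

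*Lower bound.* The atoms of $\eta$ in $(-\infty,t]$ form $V(t)+1$ runs of constant sign. Every run except the first lies in $[0,t]$. Choose one atom from each of these $V(t)$ runs. By (8), $G$ weakly alternates at the chosen points, so (F2) gives $N(t)\ge V(t)-1$.

*Upper bound.* Increasing $t$ slightly, we may assume $G(t)\ne0$ without changing either count. We will replace the part of $\eta$ beyond $t$ by finitely many atoms in a way that preserves (8) at those atoms.

*Step 1: A Hilbert space.* In this proof, put $q=\phi*\mu$, $\tilde q=\phi*\tilde\mu$, and

$$f=\log(\tilde q/q),\qquad \omega=\frac{\log\tilde q-\log q}{\tilde q-q}>0,$$

with $\omega=1/q$ where $\tilde q=q$. Then $f=\omega\,(\phi*\eta)$ and $G=\phi*f$. The lower bound in (10) holds for both $q$ and $\tilde q$, and both grow at most exponentially. Hence

$$f(y)=O(1+y^2),\qquad \omega(y)\le e^{y^2/2+O(1+|y|)},\qquad (q+\tilde q)\,\omega\le2+|f|.\tag{12}$$

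The second bound uses $\omega\le1/\min(q,\tilde q)$. The third is the inequality $f\coth(f/2)\le2+|f|$.

Let $\|\cdot\|_\omega$ be the norm of $L^2(\omega\,dy)$. By (12), $\|\phi_\tau(\cdot-x)\|_\omega$ is bounded for $\tau\in[\frac12,1]$ and $x$ in a compact set.

Let $z_1<z_2<\cdots$ be the atoms of $\eta$ in $(t,\infty)$, with masses $\eta_i\ne0$. By (8),

$$b_i:=-G(z_i)/\eta_i\ge0.$$

The measure $\sum_i|\eta_i|\delta_{z_i}$ has an exponential tail, by (11) and the form of $\tilde\mu$. Its convolution $v$ with $\phi$ is at most $q+\tilde q$. Therefore

$$\|v\|_\omega^2\le\int v\,(2+|f|)<\infty,\qquad \sum_ib_i\eta_i^2=\sum_i|\eta_iG(z_i)|<\infty.\tag{13}$$

*Step 2: Truncation.* For $\zeta=\sum_i\zeta_i\delta_{z_i}$, define

$$Q(\zeta)=\|\phi*\zeta\|_\omega^2+\sum_ib_i\zeta_i^2.$$

Fix $\zeta_i=\eta_i$ for $i>m$, and let $\zeta^m$ minimize this nonnegative quadratic function over $\zeta_1,\dots,\zeta_m$. If there are only finitely many $z_i$, take $m$ to be their number and $\zeta^m=0$. Comparing with $\zeta_1=\dots=\zeta_m=0$, we get $Q(\zeta^m)\to0$ from (13) and dominated convergence.

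Put

$$\eta^m=\eta-\zeta^m,\qquad f^m=\omega\,(\phi*\eta^m),\qquad G^m_\tau=\phi_\tau*f^m,\qquad G_\tau=\phi_\tau*f.$$

The measure $\eta^m$ equals $\eta$ on $(-\infty,t]$ and has no atoms beyond $z_m$. By (12), $f^m$ grows at most exponentially. The normal equations of the minimization are

$$G(z_i)-G_1^m(z_i)+b_i\zeta_i^m=0,\qquad i\le m.$$

Since $G(z_i)=-b_i\eta_i$, they say that

$$G_1^m(z_i)=-b_i\,\eta^m\{z_i\},\qquad i\le m.\tag{14}$$

By the Cauchy–Schwarz inequality,

$$|G^m_\tau(x)-G_\tau(x)|\le\|\phi_\tau(\cdot-x)\|_\omega\,Q(\zeta^m)^{1/2}\longrightarrow0,\tag{15}$$

uniformly for $\tau\in[\frac12,1]$ and $x$ in compact sets.

*Step 3: Zeros to the right of $t$.* Let $L_m\ge0$ be the number of runs of constant sign among the atoms of $\eta^m$ in $(t,\infty)$. Then $\eta^m$ has at most $V(t)+L_m$ sign changes. Applying (F1) twice shows that

$$G_\tau^m\text{ has at most }V(t)+L_m\text{ real zeros.}\tag{16}$$

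Beyond some point $y_0$, the function $f^m$ has the sign of the last atom of $\eta^m$. Up to a positive factor, $G^m_\tau(x)$ equals

$$\int f^m(y)\,e^{-y^2/(2\tau)}e^{x(y-y_0)/\tau}\,dy.$$

As $x\to\infty$, the part with $y<y_0$ stays bounded and the part with $y>y_0$ diverges, uniformly in $\tau\in[\frac12,1]$. So $G^m_\tau(x)$ has the sign of the last atom for all large $x$, uniformly in $\tau$.

Choose one atom from each of the $L_m$ runs, followed by one large $x$. By (14), $G_1^m$ weakly alternates at these points. By (F2), it has at least $L_m$ zeros in $(t,\infty)$.

*Step 4: Conclusion.* By continuity and (F3), choose $\tau_0\in(\frac12,1)$ with two properties: $G_\tau(t)\ne0$ for all $\tau\in[\tau_0,1]$, and $G_{\tau_0}$ has at least $N(t)$ simple zeros in $(-\infty,t)$.

By (15), for large $m$ the function $G^m_{\tau_0}$ has at least $N(t)$ zeros in $(-\infty,t)$, and $G^m_\tau(t)\neq0$ for all $\tau\in[\tau_0,1]$. By Step 3 and (F3), $G^m_{\tau_0}$ also has at least $L_m$ zeros in $(t,\infty)$. Now (16) gives

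$$N(t)+L_m\le V(t)+L_m.\qquad∎$$

### C. Proof of Lemma 3

Let $\mathcal Z$ be the set of points in $[0,\infty)$ at which $F$ or $\tilde F$ vanishes. It is locally finite and unbounded. The function $V$ increases only at points of $\mathcal Z$, and by at most one at each. By Lemma 2, $W=V-N$ takes values in $\{0,1\}$.

At a common zero $z>0$, both potentials have interior minima, so $G$ vanishes to order at least two. The bounds on $W$ then force

$$W(z-)=1,\qquad W(z)=0,\qquad V(z)=V(z-)+1,\qquad G''(z)\ne0.\tag{17}$$

We first show that

$$W(x_k)=0,\qquad \eta\{x_k\}<0,\qquad G<0\text{ immediately to the right of }x_k.\tag{18}$$

If $k=0$, then $1\le N(0)\le V(0)\le1$, which gives the first two assertions. The third follows from $\tilde F'(0)=0<F'(0)$.

If $k\ge1$, let $z_-$ be the last point of $\mathcal Z$ before $x_k$. By hypothesis, it lies in $(x_{k-1},x_k)$ and is an atom of $\tilde\mu$. Thus $\eta\{z_-\}>0$ and $G(z_-)<0$. By (17), the sign of $\eta$ changes at $x_k$, so $\eta\{x_k\}<0$. On $[z_-,x_k)$ the function $W$ is nonincreasing, at most one, and has left limit one at $x_k$. Hence $G$ has no zero in $(z_-,x_k)$. Its zero at $x_k$ is exactly double, so $G$ is negative on both sides. This proves (18).

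Let $z_+$ be the first point of $\mathcal Z$ after $x_k$. On $[x_k,z_+)$ the function $W$ is nonincreasing and therefore zero. So $G<0$ on $(x_k,z_+)$. By (17), $z_+$ is not a common zero, and hence $G(z_+)\ne0$. It follows that $G(z_+)<0$, that is, $\tilde F(z_+)=0<F(z_+)$. Thus $z_+$ is an atom of $\tilde\mu$ in $(x_k,x_{k+1})$. ∎

## Appendix C: Proof of Theorem 2

We use the notation of Example 1. In the original units,

$$a=\frac{\lambda\sigma}g,\qquad x_k=\frac{g\,u_k}\sigma,\qquad p_k=\frac{w_ke^{-ax_k}}M.\tag{19}$$

A spacing of $2a$ thus corresponds to $\Delta$. The proofs of parts 1–3 use only that $\mu$ is a finite equilibrium on $[0,\infty)$ with $a>0$.

### A. Monotonicity and the Limit

Apply Lemma 3 to the translate of $\mu_*$ that has an atom at $x_k$. Its hypothesis holds if $k=0$ or $d_{k-1}>2a$. By induction,

$$d_k>2a,\qquad w_k>w_*,\qquad k\ge0.\tag{20}$$

In particular, every zero of $F$ is an atom of $\mu$, so Lemma 3 also applies to left translates of $\mu$.

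Take the left translate by $s=d_k$. It has consecutive atoms at $x_k-d_k$, $x_k$ and $x_k+d_{k+1}$, and its weight at $x_k$ is $w_{k+1}$. The hypothesis of Lemma 3 holds if $k=0$ or $d_k<d_{k-1}$. By induction,

$$d_{k+1}<d_k,\qquad w_{k+1}<w_k,\qquad k\ge0.\tag{21}$$

This proves parts 1 and 2.

Let $d\ge2a$ and $w\ge w_*$ be the limits of $d_k$ and $w_k$. After centering at $x_k$, the sum in (5) is bounded above by a constant and below by $w_*\phi(y-a)$. Dominated convergence gives

$$F(x_k+x)\longrightarrow\frac{a^2}2+\log w+\Psi_d(x-a).$$

The limit is nonnegative on $\mathbb R$ and vanishes at $0$. By Lemma 1, $a\in d/2+d\mathbb Z$. Since $0<a\le d/2$, we conclude that $d=2a$, and then that $w=w_*$.

### B. Exponential Convergence

Put

$$\alpha_k=d_k-2a,\qquad \beta_k=\log(w_k/w_*),\qquad \gamma_k=\alpha_k+\beta_k.$$

All three sequences are positive and decrease to zero. By (19), part 3 follows once we show that $\gamma_k=O(\rho^k)$ for some $\rho<1$. Suppose this fails.

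For each integer $m\ge1$, the sequence $\gamma_je^{j/m^2}$ is then unbounded. It therefore exceeds all its earlier values at some index $l\ge2m$, and

$$\gamma_l\le\gamma_j\le e^{(l-j)/m^2}\gamma_l,\qquad 0\le j\le l.$$

Set $k=k(m)=l-m$. It follows that

$$\gamma_{k+i}\le e^{1+|i|}\gamma_k\quad(i\ge-k),\qquad e^{-2k}\le\gamma_k/\gamma_0,\tag{22}$$

and that $\gamma_{k+i}/\gamma_k\to1$ for each fixed $i$ as $m\to\infty$. Both summands of $\gamma_j$ are monotone. Hence, along a subsequence, there are $\alpha,\beta$ independent of $i$ with

$$\alpha_{k+i}/\gamma_k\to\alpha,\qquad \beta_{k+i}/\gamma_k\to\beta,\qquad \alpha+\beta=1.$$

Write $x_{k+i}-x_k=2ai+\xi_i$. Then $\xi_i$ has the sign of $i$, and

$$|\xi_i|\le|i|e^{1+|i|}\gamma_k,\qquad \xi_i/\gamma_k\to i\alpha.$$

Define

$$v_m(y)=\sum_{i\ge-k}e^{\beta_{k+i}}\phi(y-2ai-\xi_i).$$

Every $z$ between $2ai$ and $2ai+\xi_i$ satisfies $|z|\ge2a|i|$, so

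$$\phi(y-z)+|\phi'(y-z)|=O(e^{-|y-z|/a})=O(e^{|y|/a-2|i|}).$$

Compare $v_m$ with $\theta_{2a}$ term by term. Use the mean value theorem for $i\ge-k$, and the second bound in (22) for the missing terms $i<-k$. This gives

$$|v_m(y)-\theta_{2a}(y)|=O(\gamma_ke^{|y|/a}),\qquad \frac{v_m(y)-\theta_{2a}(y)}{\gamma_k}\to\beta\,\theta_{2a}(y)+\alpha\,\partial_d\theta_d(y)\big|_{d=2a}.$$

The missing terms do not contribute to the limit, since for fixed $y$ they decay faster than exponentially in $k$.

The function $\theta_{2a}$ lies between two positive constants, and $v_m\ge\phi$. Treating the cases $v_m\ge\theta_{2a}/2$ and $v_m<\theta_{2a}/2$ separately gives

$$|\log(v_m/\theta_{2a})|=O\big((1+y^2)\,|v_m-\theta_{2a}|\big).$$

By (5), $F(x_k+x)-F_*(x)=(\phi*\log(v_m/\theta_{2a}))(x-a)$. Dominated convergence now yields

$$\frac{F(x_k+x)-F_*(x)}{\gamma_k}\longrightarrow\beta+\alpha\,\partial_d\Psi_d(x-a)\big|_{d=2a},\tag{23}$$

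together with convergence of the first derivatives in $x$.

The left side of (23) and its derivative vanish at $x=0$. Differentiating the identity $\Psi_d'(-d/2)=0$ in $d$ gives

$$\partial_d\Psi_d'(-a)\big|_{d=2a}=\tfrac12\Psi_{2a}''(a)>0.$$

The derivative of (23) at $0$ therefore forces $\alpha=0$, and its value then forces $\beta=0$. This contradicts $\alpha+\beta=1$ and proves part 3.

### C. Continuity

Let $\mathcal E_j\to\mathcal E>0$. By Appendix A and continuity of $\mathsf C$, every weak limit of the corresponding optimizers is optimal at $\mathcal E$. By tightness and uniqueness, the optimizers converge weakly to $P^\star$.

The slope $\lambda$ of a differentiable concave function is continuous, so $a$, $M$ and $w_*$ are continuous in $\mathcal E$. By (19) and (20), the atoms of these optimizers are uniformly separated, and their masses are uniformly bounded below on bounded sets. Weak convergence therefore implies convergence of the $k$th atom and of its mass. This proves part 4. ∎

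## Appendix D: Derivation of the Finite-Constellation Results

### A. Local Stability

The next lemma shows that a nearly optimal input must resemble $P^\star$ wherever the local mass of $P^\star$ is much larger than the gap to capacity.

**Lemma 4.** *Let $\mathbb H$ be arbitrary.*

*(a) For distributions $P_j$ and points $z_j\in\mathcal S$, put*

$$\nu_j=e^{\lambda c(z_j)}P_j(z_j+\cdot),\qquad \nu_j^\star=e^{\lambda c(z_j)}P^\star(z_j+\cdot),\qquad \epsilon_j=e^{\lambda c(z_j)}\mathsf D(\phi*P_j\|\phi*P^\star).$$

*If $\epsilon_j$ is bounded, then along a subsequence $\nu_j\to\nu$ and $\nu_j^\star\to\nu^\star$ vaguely, and both limits grow at most exponentially. If $\nu\ne0$, then $\phi*\log(\phi*\nu_j)\to\phi*\log(\phi*\nu)$ locally uniformly, with all derivatives. If $\epsilon_j\to0$, then $\nu=\nu^\star$.*

*(b) For $0\le r<r'$ and $b>0$, there is $\epsilon>0$ with the following property. If $z\in\mathcal S$ and a feasible $P$ satisfy*

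$$P^\star(\bar B(z,r))\ge b\,e^{-\lambda c(z)},\qquad \mathsf C-\mathsf I(P)\le\epsilon\,e^{-\lambda c(z)},$$

*then $P(B(z,r'))\ge\frac b2e^{-\lambda c(z)}$.*

*Proof.* Relative entropy dominates the squared Hellinger distance, so

$$\int\big(\sqrt{\phi*\nu_j}-\sqrt{\phi*\nu_j^\star}\big)^2\le\epsilon_j.$$

Since $\phi\le1$, Minkowski's inequality gives, at every point,

$$\big|\sqrt{\phi_2*\nu_j}-\sqrt{\phi_2*\nu_j^\star}\big|\le\sqrt{\epsilon_j}.\tag{24}$$

By (11), $\nu_j^\star(B(y,1))\le e^{O(1+|y|)}$ uniformly in $j$. By (24), a bound of the same form holds for $\nu_j$. Vague subsequential limits thus exist, and the Gaussian convolutions converge pointwise.

If $\nu\ne0$, some fixed ball has $\nu_j$-mass bounded below for large $j$. Then $\log(\phi*\nu_j)=O(1+|y|^2)$ uniformly, and dominated convergence gives the second assertion. If $\epsilon_j\to0$, then (24) gives $\phi_2*\nu=\phi_2*\nu^\star$, and uniqueness of Laplace transforms gives $\nu=\nu^\star$.

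If (b) failed, then (3) and (a) would produce a common limit $\nu$ with $\nu(\bar B(0,r))\ge b$ and $\nu(B(0,r'))\le b/2$. This is impossible. ∎

### B. Proofs of Theorems 3 and 5

*Product structure.* For an orthogonal channel, use the normalized columns in $\mathcal I$ as coordinate axes. Then $\mathcal S$ is the nonnegative orthant, and

$$\lambda c(x)=\sum_la_lx^{(l)},\qquad a_l=\lambda\sigma/|\mathbf h_{i_l}|,$$

where $a_l$ is expressed in the original units. Replacing $P^\star$ by the product of its marginals preserves the cost and does not decrease the output entropy. By uniqueness, $P^\star$ is a product.

Hence $F$ is a sum of functions of one coordinate each. By (2), each summand attains its minimum over $[0,\infty)$ at every support point of its marginal. So each marginal is a multiple of an equilibrium with parameter $a_l$. Appendix C now proves part 1 of Theorem 5.

*Counting the atoms.* The atoms of $P^\star$ are therefore uniformly separated, and an atom $z$ has mass $\Theta(e^{-\lambda c(z)})$. The atom with indices $(k_1,\dots,k_n)$ has $\lambda c(z)=\sum_l2a_l^2k_l+O(1)$.

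List the atoms as $z_1,z_2,\dots$ in order of nondecreasing $t_j=\lambda c(z_j)$. Counting integer points in a simplex gives

$$\#\{j:t_j\le t\}=\frac{t^n}{n!\prod_l2a_l^2}+O(1+t^{n-1}),$$

and hence

$$t_K=2\Big(n!\,K\prod_la_l^2\Big)^{1/n}+O(1).\tag{25}$$

*Converse.* Choose $r'>0$ so that the balls $B(z_j,r')$ are disjoint. An input with at most $K$ values gives no mass to one of the first $K+1$ balls. Lemma 4(b) with $r=0$ yields

$$\mathsf C-\mathsf C_K\ge\epsilon\,e^{-t_{K+1}},\tag{26}$$

with $\epsilon>0$ independent of $K$.

*Achievability.* Delete the atoms $z_j$ with $j>K$. Their total mass is $O(t_K^{n-1}e^{-t_K})$, and their total cost is $O(t_K^ne^{-t_K})$. Since $t_1=0<t_2$, we can restore both totals by changing the masses at $z_1$ and $z_2$ by $O(t_K^ne^{-t_K})$.

For large $K$ the result is a distribution $P$ with cost $\mathcal E$ and $\int F\,dP=0$. By (3) and data processing,

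$$\mathsf C-\mathsf I(P)\le\mathsf D(P\|P^\star)\le\sum_j\frac{(P\{z_j\}-P^\star\{z_j\})^2}{P^\star\{z_j\}}=O(t_K^{n-1}e^{-t_K}).\tag{27}$$

Equations (25)–(27) prove part 2 of Theorem 5. A rank-one channel is orthogonal, and for $n=1$ the same equations prove Theorem 3.

*Arbitrary channels.* The cone $\mathcal S$ has nonempty interior in $\mathbb R^n$. It therefore contains $K+1$ points of cost $O(K^{1/n})$ with mutual distances at least $2R+2$, where $R$ is given by Theorem 1. An input with at most $K$ values misses the open ball of radius $R+1$ around one of them. Lemma 4(b), with $r=R$ and $r'=R+1$, proves part 3 of Theorem 5. ∎

### C. Proof of Theorem 4

Rescale so that $g=\sigma=1$ and $a=\lambda$. The arguments of Appendix A give a unique optimizer $P_A$ on $[0,A]$. They also give a function $F_A$, equal to $\phi*\log(\phi*P_A)$ plus an affine function, which is nonnegative on $[0,A]$ and vanishes on $\operatorname{supp}P_A$.

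*The capacity gap.* Apply the construction in (27), keeping the atoms of $P^\star$ in $[0,A]$. This gives

$$\mathsf D(\phi*P_A\|\phi*P^\star)\le\mathsf C-\mathsf C(A,\mathcal E)=O(e^{-aA}).\tag{28}$$

For the matching lower bound on the gap, apply Lemma 4(b), with $r=0$ and $r'=1$, at the first atom of $P^\star$ beyond $A+1$. That atom is at most $A+1+d_0$. Moreover, (28) and Theorem 3 give $K_A\ge A/(2a)-O(1)$.

*Interior mass points.* We claim that for some $L$, whenever $L\le x_k\le A-L$, the interval $[x_k-\frac32a,\,x_k+\frac32a]$ contains at most one support point of $P_A$.

Otherwise there are counterexamples $(A_j,k_j)$ with $x_{k_j}\to\infty$ and $A_j-x_{k_j}\to\infty$. Apply Lemma 4(a) at $z_j=x_{k_j}$. By (28), $\epsilon_j\to0$. By Appendix C, the common limit is $\mu_*/M$. Therefore

$$F_{A_j}(x_{k_j}+x)=F_*(x)+\ell_j(x)+o(1)$$

locally uniformly with all derivatives, where $\ell_j$ is affine.

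The measures $\nu_j$ have support points tending to $0$, and at these points the left side and its derivative vanish. Hence $\ell_j\to0$. Now $F_*>0$ on $[-\frac32a,\frac32a]\setminus\{0\}$, and $F_*''(0)>0$. For large $j$, all zeros of the left side in this interval thus lie in a neighborhood of $0$ on which it is nonnegative and strictly convex. There is at most one such zero, which proves the claim.

Enlarge $L$ so that $d_k<3a$ whenever $x_k\ge L$, and put $L'=L+d_0$. The intervals in the claim cover $[L',A-L']$, and by (20) there are at most $A/(2a)+1$ of them.

*Mass points near the endpoints.* It remains to bound the number of support points within $L'$ of $0$ or $A$. Suppose this number is unbounded along $A_j\to\infty$, and apply Lemma 4(a) with $z_j$ equal to the endpoint in question.

By (28), $\epsilon_j$ is bounded. Lemma 4(b), applied at an atom of $P^\star$ that is within bounded distance of $z_j$ and sufficiently far below $A_j$, shows that $\nu\ne0$. Hence

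$$F_{A_j}''(z_j+\cdot)\longrightarrow\big(\phi*\log(\phi*\nu)\big)''$$

locally uniformly, with all derivatives. By Rolle's theorem, the analytic limit has a zero of infinite order in $[-L',L']$. So $\phi*\log(\phi*\nu)$ is affine.

However, $\nu$ is supported on a half-line with endpoint $0$. On the opposite half-line, $(\phi*\nu)(y)=O(e^{-y^2/2})$. Thus $\phi*\log(\phi*\nu)$ tends to $-\infty$ quadratically in that direction, which is a contradiction. We conclude that $K_A\le A/(2a)+O(1)$. ∎
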